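# The Minimax Regret of Model-Based Reinforcement Learning under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online model-based reinforcement learning (RL) against an adversary who corrupts each transition after seeing the learner's action. Let $\mathcal M$ be the model class, $d$ its total-variation (TV) eluder dimension, $H$ the episode length, $T$ the number of episodes and $C$ the corruption level. Ye et al. (2024) obtain regret $\tilde O(H\log B\sqrt{dT\log|\mathcal M|}+dHC)$, assuming that likelihood ratios are bounded by $B$ and measuring corruption by likelihood ratios. We give an algorithm that needs no ratio bound, tolerates corruption measured in TV, and saves a factor of nearly $\sqrt H$ in the leading term. We also prove two lower bounds. Together they show that, for sufficiently large classes and $T$, the minimax regret is

$$\Theta\Big(\min\Big\{T,\ \sqrt{dHT\log|\mathcal M|\log H}+dHC\log\frac{T}{dHC}\Big\}\Big),$$

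where $\Theta$ hides only absolute constants. For small $T$, our bounds differ by an additive $O(dHC\log^2H)$.

## 1 Introduction

A model-based RL agent estimates the transitions of a Markov decision process (MDP) and plans in the estimate. An adversary who tampers with a few transitions can therefore affect many later decisions. Corruption-robust RL asks how much regret a given amount of tampering must cost.

Ye et al. (2024) gave the first answer for general model classes. Their algorithm, CR-OMLE, is optimistic maximum likelihood estimation (MLE) with uncertainty weights. They prove the regret bound

$$\tilde O\big(H\log B\sqrt{dT\log|\mathcal M|}+dHC\big) \tag{1}$$

and a lower bound of $\Omega(dHC)$.

This result leaves two questions open. The first concerns the assumptions. All models must have the same support, and the adversary must stay inside it. This excludes nontrivial classes of deterministic systems, as well as attacks that send the agent to an otherwise impossible state. A single such attack gives the true model likelihood zero. The second question concerns the rate. The leading term of (1) has no matching lower bound, and the corruption term is determined only up to powers of $\log T$.

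We address both questions by replacing the likelihood with pairwise tests between models. Each test weights an observation according to the information already collected at the same stage. Evidence can then be added across stages without increasing the polynomial dependence of the corruption term on $H$.

**Contributions.**

- We propose CR-OST (Corruption-Robust Optimistic Scheffé Tournament). Under TV corruption and with no ratio bound, its regret is $\tilde O(\sqrt{dHT\log|\mathcal M|}+dHC)$. Theorem 4.1 gives all logarithmic factors, and the leading term contains no $\log T$.
- We prove a lower bound of order $\sqrt{dHT\log|\mathcal M|\log H}$ without corruption (Theorem 4.2). We also raise the corruption lower bound from $dHC$ to $dHC\log(T/(dHC))$ (Theorem 4.3). Both hold under the assumptions of Ye et al. (2024), with $B\le4$.
- We determine the minimax regret up to absolute constants for large classes and large $T$, in both their setting and ours (Corollary 4.4).

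**Notation.** We write $z=(x,a)$, $[n]=\{1,\dots,n\}$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For a distribution $P$, $Pf$ is the mean of $f$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides logarithms.

## 2 Related Work

**Corruption-Robust Bandits and RL.** Corruption budgets were studied for bandits by Lykouris et al. (2018) and Gupta et al. (2019). For linear bandits with an adversary who sees the action, Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound. He et al. (2022) matched it up to logarithms by uncertainty weighting, which Ye et al. (2023) extended to nonlinear value functions. Liu et al. (2024) and Di and Gu (2026) treat adversarial linear rewards, again with corruption terms that are tight up to logarithms. Wei et al. (2022) adapt to an unknown budget, but charge the adversary for its largest corruption over all actions. The closest work to ours is Ye et al. (2024).

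**Model-Based RL.** The eluder dimension is due to Russo and Van Roy (2013), whose counting argument we adapt. Osband and Van Roy (2014) and Ayoub et al. (2020) applied it to model-based RL. Without corruption, it is standard to pool all stages in one confidence set (Liu et al., 2023). Wang et al. (2024) use pooling to obtain horizon-free bounds for time-homogeneous models under a Hellinger eluder dimension, which is a different complexity measure.

**Robust Testing.** Selecting a model by pairwise tests, including tests on Scheffé sets, is classical (Yatracos, 1985; Devroye and Lugosi, 2001; Birgé, 2006). So is clipping the influence of an observation (Huber, 1965). Saha and Ramdas (2024) construct sequential tests for a fixed contamination radius per observation. Our tests must instead handle $H$ adaptively sampled streams, each with its own cumulative budget.

## 3 Preliminaries

An episodic MDP has a state space $\mathcal X$, an action space $\mathcal A$, $H$ stages and known rewards $r^h$. A model $M$ specifies transitions $P_M^h(\cdot|z)$. The learner knows a finite class $\mathcal M$ containing the true model $M_*$. We write $V^h_{M,\pi}$ for the value of policy $\pi$ in $M$, with $V^{H+1}_{M,\pi}=0$. As in Ye et al. (2024), rewards are normalized so that all values lie in $[0,1]$. Define

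$$\Delta^h_{M,M'}(z)=\mathrm{TV}\big(P_M^h(\cdot|z),P_{M'}^h(\cdot|z)\big).$$

**Online Learning.** In episode $t$, the adversary picks $x_t^1$ and the learner picks a policy $\pi_t$. At stage $h$, the adversary sees the whole past, including $z_t^h=(x_t^h,a_t^h)$. It then chooses the distribution $P_t^h$ from which $x_t^{h+1}$ is drawn. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_\pi V^1_{M_*,\pi}(x_t^1)-V^1_{M_*,\pi_t}(x_t^1)\Big].$$

**Definition 3.1 (TV-Eluder Dimension).** A point $z$ is $\epsilon$-independent of $z_1,\dots,z_r$ at stage $h$ if some $M,M'\in\mathcal M$ satisfy $\sum_i\Delta^h_{M,M'}(z_i)^2\le\epsilon^2$ and $\Delta^h_{M,M'}(z)>\epsilon$. The dimension $\mathrm{ED}(\mathcal M,\epsilon)$ is the greatest length of a sequence in which, for some fixed $h$ and $\epsilon'\ge\epsilon$, every point is $\epsilon'$-independent of the earlier ones at stage $h$.

This is the dimension of Ye et al. (2024), with the quantifiers read as in Russo and Van Roy (2013) and applied stage by stage, which is how their proofs use it.

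**Definition 3.2 (Corruption Level).** Let $c_t^h=\mathrm{TV}(P_t^h,P^h_{M_*}(\cdot|z_t^h))$. An adversary has corruption level $C$ if $\sum_{t\le T}c_t^h\le C$ almost surely for every $h$.

Ye et al. (2024) require equal supports and replace $c_t^h$ by $\sup_x|P_t^h(x)/P^h_{M_*}(x|z_t^h)-1|$. We call this *ratio corruption*. It is at least $2c_t^h$, so Definition 3.2 allows all of their adversaries. A class has *ratio bound* $B$ if $P_M^h\le BP_{M'}^h$ for all $M,M',h$. We use these two notions only in the lower bounds.

## 4 Online Model-Based RL

We first describe the weighted tests, and then give the algorithm and its guarantees.

### 4.1 Self-Normalized Weighting for Model-Based RL

Fix an ordered pair $(M,M')$. Let $A_t^h$ be the Scheffé set, on which $P_{M'}^h(\cdot|z_t^h)$ has larger density than $P_M^h(\cdot|z_t^h)$. The two models' probabilities of this set differ by exactly $\Delta_t^h=\Delta^h_{M,M'}(z_t^h)$. Put

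$$\xi_t^h=\mathbf 1\{x_t^{h+1}\in A_t^h\}-P_M^h(A_t^h|z_t^h)-\Delta_t^h/2 .$$

Its conditional mean $\bar\xi_t^h$, taken just before $x_t^{h+1}$ is drawn, satisfies

$$\bar\xi_t^h\le-\Delta_t^h/2+c_t^h\ \text{ if }M=M_*,\qquad \bar\xi_t^h\ge\Delta_t^h/2-c_t^h\ \text{ if }M'=M_*. \tag{2}$$

As in He et al. (2022), we limit the effect of corruption by capping weights. A fixed cap $\tau$ lets the adversary shift a sum over all stages by $\tau HC$, which would lead to a corruption term of $dH^2C$. We therefore let the cap grow separately at each stage. Given a *seed* $\lambda>0$, set $W_0^h=\lambda$ and

$$w_t^h=\min\Big\{\Delta_t^h,\frac{W_{t-1}^h}{8C}\Big\},\qquad W_t^h=W_{t-1}^h+w_t^h\Delta_t^h,\qquad G_t^h=\sum_{s\le t}w_s^h\xi_s^h. \tag{3}$$

If either model is true, the uncorrupted drift of $G_t^h$ is $\pm(W_t^h-\lambda)/2$. Corruption changes the drift by at most

$$\sum_{s\le t}w_s^hc_s^h\le W_t^h/8. \tag{4}$$

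Thus each stage's drift covers its own corruption, up to a multiple of its seed.

A small seed is affordable at all stages at once, but its weights take time to grow. A large seed avoids this delay, but is affordable at only a few stages. We let each stage choose its seed at a penalty. For a confidence parameter $L$, define

$$\lambda_0=L/H,\qquad\kappa=1+\log(1+H/L),\qquad\Lambda=\{\lambda_0\}\cup\{2^i\kappa:i=0,1,\dots\},$$

$$S_t(M,M')=\sum_{h=1}^H\max_{\lambda\in\Lambda}\big[G_t^h(M,M';\lambda)-2\lambda\big]. \tag{5}$$

### 4.2 Algorithm: CR-OST

> **Algorithm 1: Corruption-Robust Optimistic Scheffé Tournament**
>
> **Input:** $\mathcal M$, $C$, $L$. Set $\mathcal M_1=\mathcal M$. For $t=1,\dots,T$:
>
> 1. Observe $x_t^1$. Choose $(M_t,\pi_t)$ to maximize $V^1_{M,\pi}(x_t^1)$ over $M\in\mathcal M_t$ and $\pi$. If $\mathcal M_t$ is empty, choose arbitrarily.
> 2. Execute $\pi_t$ and update (3) for all pairs, stages and seeds.
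> 3. Set $\mathcal M_{t+1}=\{M\in\mathcal M:S_t(M,M')\le L\text{ for all }M'\in\mathcal M\}$.

**Computation Efficiency.** All seeds above $8C$ give the same $G_t^h$, so $O(|\mathcal M|^2H\log(2C))$ running sums suffice. The algorithm must also evaluate Scheffé probabilities and plan in each model. Like CR-OMLE, it is not efficient for large classes.

### 4.3 Regret Bounds

**Theorem 4.1 (Upper Bound).** *Let the adversary have corruption level $C\ge1$, let $\delta\in(0,1)$, and run Algorithm 1 with $L\ge\log(4|\mathcal M|/\delta)$. Fix $\epsilon_0>0$ and $d\ge\max\{1,\mathrm{ED}(\mathcal M,\epsilon_0)\}$. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)=O\Big(\epsilon_0HT+\sqrt{dHTL\log(2H)}+dHC\Big[\log\Big(e+\frac T{dC}\Big)+\log^2\Big(1+\frac HL\Big)\Big]\Big).$$

The algorithm does not use $d$ or $\epsilon_0$. At the scale $\epsilon_0=\sqrt{\log|\mathcal M|/T}$ used by Ye et al. (2024), the theorem implies (1) without $\log B$. At $\epsilon_0=\sqrt{L/(HT)}$, the first term is absorbed by the second, and the leading dependence on $H$ becomes $\sqrt{H\log(2H)}$. This saving matters when stages share structure. For a product of $H$ separate stage classes, $\log|\mathcal M|$ itself contains a factor of $H$.

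**Theorem 4.2 (Lower Bound without Corruption).** *Let $d\ge2$, $H\ge4$, $T\ge1$ and $N\ge(8dH)^5$ be integers. There is a class of at most $N$ models, with ratio bound $4$ and eluder dimension at most $d$ at every scale, such that every algorithm satisfies*

$$\mathbb E[\mathrm{Reg}(T)]=\Omega\big(\min\{T,\sqrt{dHT\log N\log H}\}\big)$$

*for some true model, with a fixed initial state and no corruption.*

**Theorem 4.3 (Lower Bound for Robustness).** *Let $d\ge1$, $H\ge3$ and $T\ge2$ be integers. There is a class of at most $dH\lceil\log_2T\rceil$ models, with ratio bound $3$ and eluder dimension at most $d$ at every scale, for which the following holds. Let $R\ge C\ge1$. Suppose an algorithm has expected regret at most $R$ for every true model, fixed sequence of initial states, and adversary of ratio corruption level $C$. Then, on some instance without corruption,*

$$\mathbb E[\mathrm{Reg}(T)]\ge\frac{d(H-2)C}{32}\Big\lfloor\log_2\frac T{32R}\Big\rfloor.$$

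Let $\mathfrak R$ be the supremum of the minimax expected regret at corruption level $C$, over classes with at most $N$ models and eluder dimension at most $d$ at every scale.

**Corollary 4.4 (Minimax Regret).** *Let $d\ge2$, $H\ge4$, $C\ge1$, $T\ge2$ and $N\ge\max\{T,(8dH)^5\}$. Put*

$$\Phi=\sqrt{dHT\log N\log H}+dHC\log\Big(e+\frac T{dHC}\Big),\qquad\Gamma=\log H+\log^2\Big(1+\frac H{\log N}\Big).$$

*Then*

$$\Omega(\min\{T,\Phi\})\le\mathfrak R\le O(\min\{T,\Phi+dHC\,\Gamma\}).$$

*In particular, $\mathfrak R=\Theta(\min\{T,\Phi\})$ if $T\ge dHCe^\Gamma$, or if $\log N\ge H$ and $T\ge dH^2C$. The same statements hold under ratio corruption for classes with ratio bound $4$.*

Throughout the range of the corollary, the two bounds are within a factor $O(\log^2H)$.

**Remark 4.5 (Infinite Classes).** Suppose $\mathcal M$ contains a finite $1/T$-cover in the metric $\sup_{h,z}\Delta^h_{M,M'}(z)$. Relative to the cover element nearest to $M_*$, the corruption level is at most $C+1$. By Lemma A.1, treating that element as the truth changes the regret by at most $2H$. Theorem 4.1 therefore applies with the covering number in place of $|\mathcal M|$.

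**Unknown Corruption Level.** If the algorithm is given a tolerance $\bar C\ge1$, Theorem 4.1 holds with $\bar C$ whenever the actual level is at most $\bar C$. Theorem 4.3 shows that any algorithm must pay for such a tolerance even when no corruption occurs. He et al. (2022) proved a trade-off of this kind for linear bandits, without the logarithm.

### 4.4 Proof Sketch

The proof of Theorem 4.1 has three steps. Complete proofs of all results are in the appendices.

**Step I. Regret Decomposition.** If $M_*\in\mathcal M_t$, optimism bounds the regret of episode $t$ by the conditional mean of $\sum_h[\Delta^h_{M_t,M_*}(z_t^h)+2c_t^h]$ along the corrupted trajectory.

**Step II. Confidence Set.** A surviving model has one statistical error budget shared by all stages, and a separate corruption allowance at each stage. Define

$$\gamma(\epsilon)=\epsilon^2+208C\epsilon+32\kappa C\epsilon\,\mathbf 1\{\lambda_0<8C\epsilon<\kappa\}.$$

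**Lemma 4.6 (Confidence Set).** *Under the conditions of Theorem 4.1, with probability at least $1-\delta/2$, the following holds for all $t\le T$. The model $M_*$ belongs to $\mathcal M_t$. For each $M\in\mathcal M_t$, there are $\beta^1,\dots,\beta^H\ge\lambda_0$ with $\sum_h\beta^h\le22L$ such that*

$$\sum_{s<t}\min\{\Delta^h_{M,M_*}(z_s^h),\epsilon\}^2\le\beta^h+\gamma(\epsilon)\qquad\text{for all }h\in[H],\ \epsilon\in(0,1].$$

**Step III. Bounding the Sum of Errors.** The eluder counting argument needs only these clipped sums. Integrating the resulting count over $\epsilon$ turns $\gamma$ into the corruption term. The numbers $\beta^h$ occupy $O(\log(2H))$ dyadic levels, and Cauchy–Schwarz over stages and levels gives the leading term.

## 5 Conclusion and Future Work

Model-based RL can tolerate TV corruption without any likelihood-ratio bound. For large classes and large $T$, pairwise tests attain the minimax regret up to absolute constants. Two questions remain: (1) whether the additive term $dHC\,\Gamma$ is necessary for small $T$; and (2) whether an optimization oracle can replace the comparison of all pairs.

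## A Proof of Online Setting

### A.1 Proof of Theorem 4.1

We use two lemmas, proved in Appendix B. Let $\mathbb E_t$ condition on everything up to and including the choice of $\pi_t$.

**Lemma A.1 (Value Decomposition).** *For every model $M$,*

$$V^1_{M,\pi_t}(x_t^1)=\mathbb E_t\sum_{h=1}^H\Big[r^h(z_t^h)+\big(P_M^h(\cdot|z_t^h)-P_t^h\big)V^{h+1}_{M,\pi_t}\Big].$$

**Lemma A.2 (Clipped Eluder Count).** *Fix $h$ and $\epsilon\ge\epsilon_0$, and write $f_t=\Delta^h_{M_t,M_*}$. Suppose every episode $t$ in a set $\mathcal T$ satisfies $f_t(z_t^h)>\epsilon$ and $\sum_{s<t}\min\{f_t(z_s^h),\epsilon\}^2\le b$. Then $|\mathcal T|\le d(1+b/\epsilon^2)$.*

*Proof of Theorem 4.1.* Put $\ell_t^h=\Delta^h_{M_t,M_*}(z_t^h)$ and $Y_t=\sum_h(\ell_t^h+2c_t^h)\in[0,3H]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\mathbb E_sY_s/2-Y_s)/(3H)\big)$ is a supermartingale. By Lemma C.1, with probability at least $1-\delta/2$,

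$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+6H\log(2/\delta).$$

Work on this event and that of Lemma 4.6. By optimism, the regret of episode $t$ is at most $V^1_{M_t,\pi_t}(x_t^1)-V^1_{M_*,\pi_t}(x_t^1)$. Apply Lemma A.1 to both models. Since values lie in $[0,1]$, the difference is at most $\mathbb E_tY_t$. Hence

$$\mathrm{Reg}(T)\le2\sum_{t,h}\ell_t^h+4HC+6HL. \tag{6}$$

Let $\beta_t^h\in[\lambda_0,22H\lambda_0]$ be the numbers that Lemma 4.6 gives for $M_t$. For $1\le j\le j_{\max}=1+\lfloor\log_2(22H)\rfloor$, put $b_j=2^j\lambda_0$. Let $T_{h,j}$ count the episodes with $\beta_t^h\in[b_j/2,b_j)$. The shared budget gives

$$\sum_{h,j}b_jT_{h,j}\le2\sum_{t,h}\beta_t^h\le44LT. \tag{7}$$

Fix $h$ and $\epsilon\in[\epsilon_0,1]$, and split the episodes with $\ell_t^h>\epsilon$ into groups.

- For those with $\beta_t^h\le\gamma(\epsilon)$, apply Lemma A.2 with $b=2\gamma(\epsilon)$.
- For those in level $j$ with $\beta_t^h>\gamma(\epsilon)$, apply it with $b=2b_j$. This group is empty unless $b_j>\gamma(\epsilon)$.

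Since $\gamma(\epsilon)\ge\epsilon^2$, we obtain

$$\#\{t:\ell_t^h>\epsilon\}\le\min\Big\{T,\frac{3d\gamma(\epsilon)}{\epsilon^2}\Big\}+\sum_j\min\Big\{T_{h,j},\frac{3db_j}{\epsilon^2}\Big\}. \tag{8}$$

Now use $\sum_t\ell_t^h\le\epsilon_0T+\int_{\epsilon_0}^\infty\#\{t:\ell_t^h>\epsilon\}\,d\epsilon$, where the integrand vanishes for $\epsilon\ge1$. The definition of $\kappa$ gives

$$\log(\kappa/\lambda_0)=\log\kappa+\log(H/L)\le2(\kappa-1). \tag{9}$$

The first term of (8) therefore integrates to at most

$$3d+\int_0^1\min\{T,624dC/\epsilon\}\,d\epsilon+192\kappa^2dC=O\Big(dC\Big[\log\Big(e+\frac T{dC}\Big)+\kappa^2\Big]\Big).$$

For the second term, use $\int_0^\infty\min\{n,u/\epsilon^2\}\,d\epsilon=2\sqrt{nu}$. By Cauchy–Schwarz and (7), its total over all stages is at most

$$\sum_{h,j}2\sqrt{3db_jT_{h,j}}\le2\sqrt{132\,dHj_{\max}LT}.$$

Substitute these bounds into (6). Since $\mathrm{Reg}(T)\le T$, the term $6HL$ can be replaced by $\min\{T,6HL\}\le\sqrt{6HLT}$. This proves the theorem. ∎

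### A.2 Proof of Theorem 4.2

We hide one good action among very many. Each model also emits a faint signal that identifies it. The signal is strong enough to keep the eluder dimension at most $d$, but too weak to be detected in time. The good action is spread over an unknown dyadic interval of stages, which produces the factor $H\log H$.

**Construction.** Let $n=2^k$ be the largest power of two not exceeding $H-2$. For each $m\in\{1,2,4,\dots,n\}$, partition $\{2,\dots,n+1\}$ into consecutive intervals of length $m$. Let $\mathcal I$ be the set of all these intervals. Define

$$K=\Big\lfloor\frac N{2H}\Big\rfloor,\qquad D=dn(k+1),\qquad v=\frac{\log K}2,\qquad\epsilon=\min\Big\{\frac14,\sqrt{\frac{Dv}{192T}}\Big\}.$$

Then $8\le D\le dH^2$ and $D=\Omega(dH\log H)$. The assumption on $N$ gives $K\ge\max\{\sqrt N,(64D)^2\}$. Both models and actions are indexed by $\mathcal U=\mathcal I\times[K]$, which has at most $N$ elements.

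A state consists of a position in $\{\mathrm{start},\mathrm{win}\}\cup\mathcal I$ and a signal $y\in\{\pm1\}^{\mathcal U}$. The current signal does not affect transitions or rewards. The only reward is $1$ for being at win at stage $H$. Each episode begins at start, and action $(J,a)$ at stage 1 moves the position to $J$.

A step is *active* if its position is some $J\in\mathcal I$ and its stage $h$ lies in $J$. If the action's second coordinate is $a$, we say that the step *pulls* $(J,a)$. Let $q_m=1-(3/4)^{1/m}$, which lies in $[1/(4m),1/4]$. In model $\theta=(I,b)$, an active step moves to win with probability

$$q_{|J|}+\frac{\epsilon}{4|J|}\mathbf 1\{(J,a)=\theta\},$$

and otherwise stays at $J$. Independently, it draws a signal with independent coordinates. All are uniform except $y_\theta$, whose mean is

$$\eta_I(J,h)=\frac{2\epsilon\,\mathbf 1\{h\in I\}}{\sqrt d\,\max\{|I|,|J|\}}.$$

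Every inactive step draws a uniform signal and, apart from the initial move, keeps its position. The *null model* is obtained by setting $\epsilon=0$. Relative to it, the likelihood ratio of the position lies in $[11/12,5/4]$ and that of the signal lies in $[0.64,1.36]$. The class therefore has ratio bound $4$.

**Step I: Eluder dimension.** Fix $h$ and distinct models $(I,b)$ and $(I',b')$. They agree at inactive points, and everywhere at stage $h$ if $h\notin I\cup I'$. Otherwise, let $m$ be the smallest length among those of $I,I'$ that contain $h$.

At an active point $z$ with position $J$, the signal laws are at TV distance $\max\{\eta_I,\eta_{I'}\}/2$. The position laws are at distance at most $\epsilon/(4|J|)$. They differ only if $J\in\{I,I'\}$, in which case $|J|\ge m$. Since $1/\sqrt d+1/4\le1$,

$$\frac{\epsilon}{\sqrt d\,\max\{m,|J|\}}\le\Delta^h(z)\le\frac{\epsilon}{\max\{m,|J|\}}. \tag{10}$$

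Suppose each of $z_1,\dots,z_r$ is $\epsilon'$-independent of its predecessors, with $r\ge2$. By (10), each $z_i$ is active and its position satisfies $\epsilon/|J_i|>\epsilon'$. The pair witnessing the independence of $z_r$ also satisfies $\epsilon/m>\epsilon'$. For this pair, (10) gives $\Delta^h(z_i)>\epsilon'/\sqrt d$ for all $i$. Thus $(r-1)/d<1$, so $r\le d$.

**Step II: Regret in terms of pulls.** Every policy has value $1/4$ in the null model, and the null value functions do not depend on the signal. Apply Lemma A.1 to the null model, with transitions drawn from $\theta=(I,b)$. It shows that a policy's value in $\theta$ is at most $1/4$ plus $\epsilon/(4|I|)$ times its expected number of pulls of $\theta$. Always playing $\theta$ has value at least

$$1-\tfrac34\big(1-\epsilon/(4|I|)\big)^{|I|}\ge1-\tfrac34e^{-\epsilon/4}\ge\tfrac14+\tfrac\epsilon6 .$$

Let $U_\theta\in[0,T]$ be the total number of pulls of $\theta$ divided by $|I|$. Then

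$$\mathbb E_\theta[\mathrm{Reg}(T)]\ge\epsilon T/6-\epsilon\,\mathbb E_\theta[U_\theta]/4. \tag{11}$$

**Step III: Change of measure.** We use a stopped form of the second-moment method (see Ingster and Suslina, 2003). Number all steps chronologically. Let $\rho_{\theta,i}$ be the likelihood ratio of transition $i$ under $\theta$ relative to the null model. Under the null law $\mathbb P_0$, conditionally on the past and the action, the following hold.

- The ratio $\rho_{\theta,i}$ has mean one.
- For $\theta\ne\theta'$, the product $\rho_{\theta,i}\rho_{\theta',i}$ has mean one. Indeed, the models bias different signal coordinates, and at most one of them changes the position law.
- The second moment of $\rho_{\theta,i}$ is at most $e^{v_{\theta,i}}$, where $v_{\theta,i}=\eta_I^2+\frac{\epsilon^2}{3|I|}\mathbf 1\{\text{step }i\text{ pulls }\theta\}$ and $\eta_I=0$ at inactive steps. This uses $(\epsilon/(4m))^2/(q_m(1-q_m))\le\epsilon^2/(3m)$.

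Let $Z_\theta$ be the product of $\rho_{\theta,i}$ over those $i$ with $\sum_{j\le i}v_{\theta,j}\le v$. Whether a step is included is known before its transition is drawn. Hence

$$\mathbb E_0Z_\theta=1,\qquad\mathbb E_0[Z_\theta Z_{\theta'}]=1\ \ (\theta\ne\theta'),\qquad\mathbb E_0Z_\theta^2\le e^v=\sqrt K. \tag{12}$$

Let $F_I$ be the sum of $\eta_I^2$ over all steps. Define $\mathcal E_I=\{F_I>v/2\}$ and $\mathcal G_\theta=\{U_\theta>T/D\}$. Outside both events, $\sum_iv_{\theta,i}\le v/2+\epsilon^2T/(3D)\le v$, so $Z_\theta$ is the full likelihood ratio. Taking complements gives

$$\mathbb P_\theta(\mathcal G_\theta)\le\mathbb P_\theta(\mathcal E_I\cup\mathcal G_\theta)=\mathbb E_0[Z_\theta\mathbf 1_{\mathcal E_I\cup\mathcal G_\theta}].$$

Fix $I$ and average over $b\in[K]$. By (12), the average of $Z_{I,b}$ has variance at most $K^{-1/2}$. Also, $\sum_bU_{I,b}\le T$, so at most $D$ of the events $\mathcal G_{I,b}$ occur at once. Two applications of Cauchy–Schwarz give

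$$\frac1K\sum_b\mathbb P_{I,b}(\mathcal G_{I,b})\le\mathbb P_0(\mathcal E_I)+K^{-1/4}+\sqrt{D/\sqrt K}\le\mathbb P_0(\mathcal E_I)+\frac14. \tag{13}$$

**Step IV: Averaging over intervals.** Draw $I$ with probability $\mu(I)=|I|/(n(k+1))$, and draw $b$ uniformly. At an active step, exactly one interval of each dyadic length contains $h$. Summing over these lengths,

$$\sum_I|I|\,\eta_I(J,h)^2=\frac{4\epsilon^2}d\sum_m\frac m{\max\{m,|J|\}^2}\le\frac{12\epsilon^2}{d|J|}.$$

An episode at position $J$ has at most $|J|$ active steps. Thus $\sum_I\mu(I)F_I\le12\epsilon^2T/D\le v/16$, and Markov's inequality gives $\sum_I\mu(I)\mathbb P_0(\mathcal E_I)\le1/8$.

By (13), the average of $\mathbb E_\theta[U_\theta]$ is at most $T/D+3T/8\le T/2$. By (11), the average regret is at least $\epsilon T/24$. The definition of $\epsilon$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

The adversary hides a good arm, as in Bogunovic et al. (2021) and Ye et al. (2024). We reuse the same arms at many gap sizes, which does not increase the eluder dimension.

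**Construction.** There are $d(H-2)$ arms $\alpha=(h,a)\in\{2,\dots,H-1\}\times[d]$. The states are the arms, the initial states $j\in[\lceil\log_2T\rceil]$, and absorbing states win and lose. The only reward is $1$ at win at stage $H$. Put $\epsilon_j=2^{-j-2}$.

At stage 1 in state $j$, a safe action leads to win with probability $1/2+\epsilon_j$, and otherwise to lose. Alternatively, the learner selects an arm $\alpha=(h,a)$ and waits in state $\alpha$ until stage $h$. It then moves to win with probability $p_\alpha$, and otherwise to lose. All other transitions keep the current state.

The model $M_0$ has $p_\alpha=1/2$ for every arm. The model $M_{j,\alpha}$ differs from it only in having $p_\alpha=1/2+2\epsilon_j$. The claimed size and ratio bound are immediate. At each stage, only $d$ states have model-dependent transitions, and these do not depend on the action. No state can appear twice in an independent sequence, so the eluder dimension is at most $d$.

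**Forced exploration.** Let $Q=\lfloor\log_2(T/(32R))\rfloor$. We may assume $Q\ge1$. For $j=1,\dots,Q$, phase $j$ consists of $T_j=\lfloor2^{j-Q-1}T\rfloor$ episodes with initial state $j$. Fill any remaining episodes arbitrarily. Let $X_j(\alpha)$ count the selections of $\alpha$ in phases $1,\dots,j$, and put $n_j=\lfloor C/(8\epsilon_j)\rfloor$.

Under $M_{j,\alpha}$, the adversary replaces $p_\alpha$ by $1/2$ for the first $n_j$ selections of $\alpha$. Each replacement has ratio cost $2\epsilon_j/(1/2-2\epsilon_j)\le8\epsilon_j$, so the budget is respected. Until selection $n_j+1$, the interaction has the same law as under uncorrupted $M_0$. The event $\{X_j(\alpha)\le n_j\}$ therefore has the same probability in both instances.

Expected regret equals the expected sum of the gaps of the stage-1 actions. On this event, under $M_{j,\alpha}$, the gaps in phase $j$ sum to at least

$$\epsilon_j(T_j-n_j)\ge2^{-Q-3}T-\frac18-\frac C8\ge2R.$$

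So the event has probability at most $1/2$, and $\mathbb E_0[X_j(\alpha)]\ge(n_j+1)/2\ge C/(16\epsilon_j)$.

**Cost without corruption.** Under $M_0$, selecting an arm in phase $i$ costs $\epsilon_i\ge\frac12\sum_{j\ge i}\epsilon_j$. Therefore

$$\mathbb E_0[\mathrm{Reg}(T)]\ge\frac12\sum_\alpha\sum_{j=1}^Q\epsilon_j\,\mathbb E_0[X_j(\alpha)]\ge\frac{d(H-2)CQ}{32}.\qquad∎$$

### A.4 Proof of Corollary 4.4

For the upper bound, apply Theorem 4.1 with $\delta=1/T$, $L=\log(4NT)=\Theta(\log N)$ and $\epsilon_0=1/(HT)$. Then use $\log(e+T/(dC))\le\log H+\log(e+T/(dHC))$.

For the lower bound, it suffices to treat the two terms of $\Phi$ separately, each truncated at $T$. Theorem 4.2 handles the first. For the second, the class of Theorem 4.3 has at most $N$ models. Put $u=d(H-2)C$ and $x=T/u$.

If $x\ge2^{14}$, take $R=u\sqrt x$. Every algorithm either has worst-case regret above $R$ or, by Theorem 4.3, has regret at least $(u/32)\lfloor\log_2(\sqrt x/32)\rfloor$. Both are $\Omega(u\log x)$.

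If $x<2^{14}$, put $C'=T/(2^{14}d(H-2))<C$. When $C'\ge1$, the preceding argument at level $C'$ gives $\Omega(T)$. Otherwise $T<2^{14}dH$, and Theorem 4.2 gives $\Omega(T)$.

Under either final condition of the corollary, $\Gamma=O(\log(e+T/(dHC)))$, so the bounds match. The lower bounds use only ratio corruption and classes with ratio bound $4$, which proves the last claim. ∎

## B Proof of Supporting Lemmas

*Proof of Lemma 4.6.*

**Step I: Concentration for all seeds.** Since $2^i\kappa\ge\kappa+i$,

$$\sum_{\lambda\in\Lambda}e^{-\lambda}\le e^{-\lambda_0}+\frac{e^{-\kappa}}{1-e^{-1}}\le\frac1{1+\lambda_0}+\frac{\lambda_0}{(e-1)(1+\lambda_0)}\le1. \tag{14}$$

Fix a pair of models, a sign and seeds $(\lambda^1,\dots,\lambda^H)\in\Lambda^H$. Each weight is determined before the corresponding transition is drawn. Moreover, $\sum_{s\le t}(w_s^h)^2\le W_t^h-\lambda^h$. Apply Lemmas C.1 and C.2 to the steps in chronological order. Except with probability $\exp(-L-\sum_h\lambda^h)$, for all $t$,

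$$\pm\sum_h\sum_{s\le t}w_s^h(\xi_s^h-\bar\xi_s^h)\le L+\sum_h\Big[\frac{W_t^h-\lambda^h}8+\lambda^h\Big].$$

Use the plus sign for the pairs $(M_*,M)$ and the minus sign for the pairs $(M,M_*)$. By (14), the total failure probability over all these pairs and all seed vectors is at most $2|\mathcal M|e^{-L}\le\delta/2$. On the remaining event, (2) and (4) give

$$\sum_hG_t^h(M_*,M;\lambda^h)\le L-\sum_h\Big[\frac{W_t^h}4-\frac{11\lambda^h}8\Big], \tag{15}$$

$$\sum_hG_t^h(M,M_*;\lambda^h)\ge\sum_h\Big[\frac{W_t^h}4-\frac{11\lambda^h}8\Big]-L. \tag{16}$$

Subtract $2\sum_h\lambda^h$ in (15) and maximize over the seeds. This gives $S_t(M_*,M)\le L$ for all $M$, so $M_*$ is never excluded.

**Step II: The shared budget.** Let $M\in\mathcal M_{t+1}$ with $t\ge0$. Write $W_t^h(\lambda)$ for the quantity in (3) for the pair $(M,M_*)$. Combining $S_t(M,M_*)\le L$ with (16) gives

$$\sum_h[W_t^h(\lambda^h)-14\lambda^h]\le8L$$

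for every seed vector. Define

$$\beta^h=14\lambda_0+\max_{\lambda\in\Lambda}[W_t^h(\lambda)-14\lambda].$$

The maximum exists because $W_t^h(\lambda)\le\lambda+t$. Then

$$\sum_h\beta^h\le22L,\qquad\lambda_0\le W_t^h(\lambda_0)\le\beta^h,\qquad W_t^h(\lambda)\le\beta^h+14\lambda. \tag{17}$$

**Step III: Clipped errors.** Fix $h$ and omit it from the notation. Put $u=8C\epsilon$ and $e_s=\min\{\Delta_s,\epsilon\}^2$. For every seed, (3) implies

$$W_s-W_{s-1}\ge\min\{1,W_{s-1}/u\}\,e_s. \tag{18}$$

If $u\le\lambda_0$, use the seed $\lambda_0$. Then (17) and (18) give $\sum_se_s\le\beta$.

If $u\ge\kappa$, use a seed $\lambda\in[u,2u]$. Then $\sum_se_s\le W_t(\lambda)-\lambda\le\beta+26u=\beta+208C\epsilon$.

If $\lambda_0<u<\kappa$, use the seed $\lambda_0$. The episodes with $W_{s-1}\ge u$ contribute at most $\beta$. The others, if any, form an initial segment $1,\dots,r$. Since $C\ge1$, we have $e_s\le u$, so (18) gives $W_s\ge W_{s-1}\exp(e_s/(2u))$ on this segment. Using $W_{r-1}<u$ and (9),

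$$\sum_{s\le r}e_s\le2u\log(u/\lambda_0)+u\le4\kappa u=32\kappa C\epsilon.$$

In each case, $\sum_{s\le t}e_s\le\beta+\gamma(\epsilon)$. ∎

*Proof of Lemma A.1.* Write $V=V_{M,\pi_t}$. The Bellman equation gives $\mathbb E_tV^h(x_t^h)=\mathbb E_t[r^h(z_t^h)+P_M^h(\cdot|z_t^h)V^{h+1}]$. The protocol gives $\mathbb E_tV^{h+1}(x_t^{h+1})=\mathbb E_t[P_t^hV^{h+1}]$. Subtract and sum over $h$. ∎

*Proof of Lemma A.2.* We adapt the argument of Russo and Van Roy (2013). Start with $n=\lfloor b/\epsilon^2\rfloor+1$ empty bins and process $\mathcal T$ in increasing order. Since $b<n\epsilon^2$, when $t$ arrives there is a bin with

$$\sum_{s\in\mathrm{bin}}\min\{f_t(z_s^h),\epsilon\}^2<\epsilon^2.$$

No term in this sum is clipped, because a clipped term would equal $\epsilon^2$. Thus $z_t^h$ is $\epsilon$-independent of the points in that bin, and we add $t$ to it. Every bin remains an independent sequence, so it holds at most $d$ episodes. ∎

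## C Technical Lemmas

**Lemma C.1 (Ville, 1939).** *If $(X_i)$ is a nonnegative supermartingale with $X_0=1$, then $\mathbb P(\exists i:X_i\ge e^u)\le e^{-u}$ for every $u>0$.*

**Lemma C.2 (Hoeffding, 1963).** *If $X$ takes values in an interval of length one, then $\mathbb E\exp(w(X-\mathbb EX))\le\exp(w^2/8)$ for every real $w$.*
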